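# Optimal sampling in an arbitrary basis for unbiased active learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased active learning rests on importance sampling, where each instance receives a probability and the optimal probabilities follow a square-root rule. We show that the probability vector can be replaced by any positive definite matrix of unit trace. An explicit algorithm that queries only individual labels has, for every label vector, exactly the mean squared error of importance sampling in the eigenbasis of that matrix. It uses one label per draw on average. The same construction, with a lower bound covering adaptive and non-linear strategies, determines the cost of unbiased learning for kernel methods. For every kernel and pool, the label complexity of unbiased interpolation lies between 1 and 1.21 times the effective dimension. For Gaussian process regression with noise, the optimal trade-off between labels and prediction error is, up to a universal constant, the known root-leverage term plus a root-eigenvalue term.

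## 1 Introduction

Suppose that a pool of $N$ instances has known features and unknown real labels $y=(y_1,\dots,y_N)$, and that we wish to reproduce the fit of a model to the whole pool while paying for about $n$ labels. Suppose also that our estimates must be correct on average whatever the labels are, so that a wrong model may cost precision but cannot introduce bias.

This is the problem of unbiased active learning (Beygelzimer et al., 2009; Ganti and Gray, 2012). Its basic tool, due to Hansen and Hurwitz (1943), is to draw $n$ instances with probabilities $p_i$ and weight each observed label by $1/(np_i)$. The resulting estimate of $y$ satisfies

$$\mathrm E\|\hat y-y\|^2=\frac1n\Big(\sum_i\frac{y_i^2}{p_i}-\|y\|^2\Big).\tag{1}$$

Minimising expressions of this kind leads to square-root rules. Imberg et al. (2020) derived such rules for the asymptotic prediction error of regular parametric models, and found that the probabilities should follow the square root of the statistical leverage. They postulated that influence-driven sampling remains appropriate for non-parametric methods. Asymptotically optimal probabilities for kernel methods have since been derived by Vayness and Sangnier (2026).

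These results optimise within the family of inverse probability estimators. For independent labels, the restriction is justified by the lower bound of Godambe and Joshi (1965). A kernel model, however, describes dependence between labels. The uncorrelated quantities are then the coefficients $u_k^Ty$ in an eigenbasis, and these are what one would like to sample. Sampling spectral components is indeed optimal for unbiased low-rank compression when all the data are available (Wang et al., 2018; Benzing et al., 2019). In active learning, a single coefficient may depend on all $N$ labels.

Existing methods do not close this gap. Randomised least squares and determinantal interpolation approximate the leading coefficients from individual labels, but are biased and lose constant factors (Krieg, 2019; Chen and Price, 2019; Belhadji et al., 2020; Dolbeault and Chkifa, 2023). Volume sampling is unbiased for the projection on a fixed subspace (Dereziński et al., 2022). Mukerjee and Sengupta (1989) found the best linear unbiased estimator of a total under a correlated model and a given design, which leaves an optimisation over all distributions on subsets of the pool.

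**Contributions** We show that (1) can be reproduced in any orthonormal basis, with no loss in error and no increase in the expected number of labels (Proposition 1). We extend the Godambe–Joshi bound to dependent labels and adaptive strategies, which turns the square-root rule into a matrix square root (Proposition 2 and Corollary 1). We then determine the cost of unbiased learning for every kernel, without noise (Proposition 3) and with noise (Proposition 4). Finally, we identify the spectral error profiles for which the lower bound is always attained (Proposition 5). The bounds hold at finite sample sizes, with no conditions on the geometry of the pool.

Section 2 describes the framework and the algorithm. The main results are in Section 3, an example is worked out in Section 4, and proofs are given in the appendix.

## 2 Unbiased strategies in pool-based active learning

The labels $y\in\mathbb R^N$ are fixed. A *strategy* queries them one at a time, basing each choice, and the decision to stop, on a random seed and the labels seen so far. It ends with a set $S$ of labelled instances and an estimate $\hat y$. It is *unbiased* if $\mathrm E[\hat y]=y$ for every $y$. It is *plain* if $S$ is drawn without looking at any label and $\hat y$ is linear in the observed labels.

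Sampling-weighted active learning with weights $w_i$ corresponds to $\hat y_i=w_iy_i$. For least squares and for generalised linear models with canonical link, the total loss is affine in $y$, apart from a term free of the parameter. Any unbiased $\hat y$ therefore gives unbiased estimates of all loss differences.

We measure error by $(\hat y-y)^TG(\hat y-y)$ for a matrix $G\succeq0$, and call $h_i=G_{ii}$ the influence of instance $i$. Our main example is kernel ridge regression with kernel matrix $K\succ0$. It minimises $\|y-f\|^2+\sigma^2f^TK^{-1}f$ and predicts $Ay$, where

$$A=K(K+\sigma^2I)^{-1}.$$

When the model is fitted to $\hat y$, its excess total loss corresponds to $G=A$ and the squared error of its predictions to $G=A^2$. These are the two predictive criteria of Imberg et al. (2020). For interpolation, where $\sigma=0$, both become $G=I$.

As in Isaki and Fuller (1982), prior knowledge may be expressed by a random label vector $Y$. We take it to have mean zero and covariance $C\succ0$. The *anticipated error covariance* is $V=\mathrm E[(\hat y-Y)(\hat y-Y)^T]$, averaged over labels and seed. For a plain strategy, $V$ depends on the model only through $C$.

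Let $C_S^-$ be the $N\times N$ matrix with $(C_{SS})^{-1}$ in its $S\times S$ block and zeros elsewhere. Then

$$C_S^-CC_S^-=C_S^-,\qquad (C_S^-C)_{ii}=1\{i\in S\}.\tag{2}$$

For $\Lambda=\operatorname{diag}(\lambda_i)\succeq0$, the *determinantal design* for $(C,\Lambda)$ selects $S$ with probability $\det(C_{SS})\prod_{i\notin S}\lambda_i/\det(C+\Lambda)$; see Loonis and Mary (2019) for such designs in survey sampling. Differentiating the identity $\det(C+\Lambda)=\sum_S\det(C_{SS})\prod_{i\notin S}\lambda_i$ with respect to $C$ gives the known formula (Mutný et al., 2020)

$$\mathrm E[C_S^-]=(C+\Lambda)^{-1}.\tag{3}$$

Our strategies randomise the scale of $\Lambda$. Removing bias by randomising a level of resolution is the idea of Rhee and Glynn (2015). Here the randomisation is chosen so that the resolvents in (3) average to an inverse square root.

**Algorithm 1** Importance sampling with a sampling matrix

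Input: $\Pi=U\operatorname{diag}(p_1,\dots,p_N)U^T$, with $U$ orthogonal, $p_k>0$ and $\sum_kp_k=1$.

For $t=1,\dots,n$, independently:

1. Draw $k$ with probability $p_k$, and put $x=p_k|\xi|$ with $\xi$ standard Cauchy.
2. Let $J$ contain $k$, and each $j\ne k$ independently with probability $p_j^2/(p_j^2+x^2)$.
3. With probability $1-1/|J|$, put $S_t=\emptyset$. Otherwise, draw a set $S_t$ of $|J|$ instances with probability $\det(U_{S_tJ})^2$.
4. Query the labels in $S_t$, and put $\tilde y_t=\Pi\,(\Pi^2)^-_{S_t}\,y$.

Return $\hat y=n^{-1}\sum_t\tilde y_t$.

Step 3 draws from a projection determinantal process, which takes polynomial time (Hough et al., 2006).

## 3 Optimal sampling schemes

Our first result says that the matrix $\Pi$ behaves exactly like a vector of sampling probabilities.

**Proposition 1**
*In each iteration of Algorithm 1, instance $i$ is queried with probability $\Pi_{ii}$, so one label is used on average. For every $y$, the estimate is unbiased and*

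$$\mathrm E\|\hat y-y\|^2=\frac1n\big(y^T\Pi^{-1}y-\|y\|^2\big).\tag{4}$$

With $u_k$ the columns of $U$, we have $y^T\Pi^{-1}y=\sum_k(u_k^Ty)^2/p_k$. Thus (4) is the error we would obtain if any Fourier, wavelet or eigenfunction coefficient could be bought for the price of one label.

We next ask whether any other strategy can do better.

**Proposition 2**
*Let $Y\sim\mathcal N(0,C)$. Consider any unbiased strategy with finite $V$, and put $M=\mathrm E[C_S^-]$ and $n=\mathrm E|S|$. Then $M$ is invertible, and*

$$V\succeq M^{-1}-C,\qquad n=\operatorname{tr}(MC)\ge\operatorname{tr}\big[C(C+V)^{-1}\big].\tag{5}$$

*Equality holds in both places for the plain strategy that draws $S$ from the same marginal distribution and returns $\hat y=M^{-1}C_S^-y$.*

*Moreover, let $u_k$ be orthonormal eigenvectors of $C$ with eigenvalues $c_k$, and put $q_k=c_ku_k^TMu_k$. Then $0<q_k\le1$, $\sum_kq_k=n$, and*

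$$u_k^TVu_k\ge c_k(1/q_k-1).\tag{6}$$

For plain strategies, the first bound in (5) and the estimator attaining it are essentially those of Mukerjee and Sengupta (1989). Proposition 2 shows that neither adaptivity nor non-linearity improves on them. The analogous fact without the unbiasedness constraint is classical (Traub et al., 1988). Inequality (6) is the Godambe–Joshi bound, now in the eigenbasis of $C$.

**Corollary 1**
*Let $Y\sim\mathcal N(0,C)$, let $h_1,\dots,h_N>0$, and consider unbiased strategies with $\mathrm E|S|\le n$.*

*(a) Let $G=\operatorname{diag}(h_i)$ and $\Gamma=(G^{1/2}CG^{1/2})^{1/2}$. Every such strategy has*

$$\operatorname{tr}(GV)\ge(\operatorname{tr}\Gamma)^2/n-\operatorname{tr}(\Gamma^2).$$

*For integer $n$, Algorithm 1 applied to $G^{1/2}y$ with $\Pi\propto\Gamma$ attains $[(\operatorname{tr}\Gamma)^2-\operatorname{tr}(\Gamma^2)]/n$.*

*(b) Suppose that only the diagonal $h_1,\dots,h_N$ of $G\succeq0$ is specified. The minimax value of $\operatorname{tr}(GV)$ is*

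$$\min\Big\{\sum_ih_i\lambda_i:\ \lambda_i\ge0,\ \operatorname{tr}[C(C+\Lambda)^{-1}]\le n\Big\}.$$

*It is attained by the determinantal design for $(C,\Lambda)$, with $\hat y=(C+\Lambda)C_S^-y$.*

The two expressions in (a) agree at $n=1$ and otherwise differ only in the finite population correction. For independent labels, both parts give probabilities proportional to $\sqrt{h_iC_{ii}}$, capped at one in (b). This is the rule of Imberg et al. (2020). Under dependence, the matrix square root in (a) must be taken before the diagonal.

The next result includes the finite population correction and assumes no model for the labels. Let $n^*(K,\varepsilon)$ be the infimum of $\sup_y\mathrm E|S|$ over all unbiased strategies such that

$$\mathrm E\|\hat y-y\|^2\le\varepsilon\,y^TK^{-1}y\quad\text{for every }y.\tag{7}$$

Here $y^TK^{-1}y$ is the squared norm of $y$ in the reproducing kernel Hilbert space on the pool. Let $d_\varepsilon=\operatorname{tr}[K(K+\varepsilon I)^{-1}]$ be the effective dimension.

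**Proposition 3**
*For every $K\succ0$ and $\varepsilon>0$,*

$$d_\varepsilon\le n^*(K,\varepsilon)\le1.21\,d_\varepsilon .$$

*The upper bound is achieved by a plain strategy. The lower bound is an equality for diagonal $K$, and $1.21$ cannot be replaced by any constant below $9/8$.*

The eigenvalues of the kernel thus determine the label complexity to within 21%, whatever its eigenvectors are.

With noisy labels, the eigenvectors matter again, through the leverage scores. Write $\psi(x)=\min(1,\sqrt x)$, and apply $\psi$ to symmetric matrices through their eigenvalues.

**Proposition 4**
*Let $Y\sim\mathcal N(0,C)$ with $C=K+\sigma^2I$, $K\succ0$ and $\sigma>0$, and let $G=A$ or $G=A^2$. For a label price $\mu>0$, put*

$$\Psi_1=\sum_i\psi(\sigma^2h_i/\mu),\qquad\Psi_2=\operatorname{tr}\psi(GC/\mu).$$

*There is a universal constant $c_0$ such that*

$$\tfrac12(\Psi_1+\Psi_2)\le\inf\Big\{\mathrm E|S|+\frac{\operatorname{tr}(GV)}{\mu}\Big\}\le c_0(\Psi_1+\Psi_2),$$

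*where the infimum is over all unbiased strategies. The upper bound is achieved by a plain strategy.*

This answers the postulate of Imberg et al. (2020) for Gaussian process regression, up to a constant. The root-leverage term $\Psi_1$ is the cost of averaging out the noise, and no unbiased strategy avoids it. If the ratios $K_{ii}/\sigma^2$ are bounded, independent sampling with probabilities $\psi(\sigma^2h_i/\mu)$ and inverse probability weights has total cost $O(\Psi_1)$, so influence-driven sampling is optimal in order. The term $\Psi_2$ is the cost of recovering the signal. It dominates as the noise vanishes, and Section 4 shows that inverse probability weighting can then lose an unbounded factor.

Our last result explains why Proposition 1 is exact while Proposition 3 cannot be. Recall that $\phi$ is *operator monotone* if $0\prec X\preceq X'$ implies $\phi(X)\preceq\phi(X')$ for matrices of every size.

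**Proposition 5**
*For $\phi:(0,\infty)\to[0,\infty)$, the following are equivalent.*

*(a) The function $\phi$ is operator monotone.*

*(b) For every $N$ and $C\succ0$, some unbiased strategy has $V=\phi(C)$ under $\mathcal N(0,C)$ and attains the lower bound on $n$ in (5).*

Constants and the square root are operator monotone. Sampling coefficients without replacement, with the optimal probabilities $\min(1,\sqrt{c_k/\mu})$, would give $\phi(c)=(\sqrt{\mu c}-c)_+$. This function is not even increasing.

## 4 Analytical evaluation

Let $G=I$, and let $Y$ be Gaussian with constant variance and with covariance eigenvalues $c_k=Nk^{-2\alpha}$, where $\alpha>1/2$. The case $\alpha=1$ has the spectral decay of Brownian motion. We report the anticipated error per instance, $\operatorname{tr}(V)/N$, for $1\le n\le N/2$, up to factors depending on $\alpha$.

Inverse probability weighting has error of order at least $N/n$, whatever fixed probabilities are used. For $\alpha>1$, Corollary 1a gives Algorithm 1 an error of at most $(\sum_kk^{-\alpha})^2/n$, which stays bounded as the pool grows.

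To find the optimum, let $v(n)$ be the infimum of $\sum_kc_k(1/q_k-1)$ over $q\in(0,1)^N$ with $\sum_kq_k\le n$. By (6), $\operatorname{tr}V\ge v(n)$. Conversely, any value above $v(n)$ is achievable with $1.21n$ labels: apply Proposition 3 with $\varepsilon=1$ and $K=\sum_kq_k(1-q_k)^{-1}u_ku_k^T$. The infimum corresponds to $q_k=\min\{1,(m/k)^\alpha\}$ for some $m>0$, which gives:

| Smoothness | Optimal unbiased error |
|---|---|
| $\alpha>1$ | $n^{1-2\alpha}$ |
| $\alpha=1$ | $\log^2(N/n)/n$ |
| $1/2<\alpha<1$ | $N^{2-2\alpha}/n$ |

Without the unbiasedness requirement, the optimal error has the order of the spectral tail, $n^{1-2\alpha}$, in all three cases. Unbiasedness therefore costs only a constant factor precisely when $\alpha>1$.

## 5 Conclusion

We have shown that importance sampling can be carried out in any orthonormal basis at one label per draw. The construction gives optimal or nearly optimal unbiased strategies for every kernel model, in comparison with all adaptive and non-linear unbiased strategies. Leverage governs the cost of noise, and the square root of the covariance governs the cost of the signal.

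Some limitations remain. Budgets are counted in expectation, and Algorithm 1 occasionally requests a large batch. The lower bounds use real-valued labels and need not hold when labels are known to be binary. Algorithm 1 and the strategies in Corollary 1 are explicit, whereas the upper bounds in Propositions 3 and 4 use existence arguments. The best constant in Proposition 3 is left between $9/8$ and $1.21$.

## Appendix: Proofs

### A.1 Proof of Proposition 1

Put $L=\Pi^2$. Let $P_x(J)$ be the probability of obtaining $J$ when every index $j$ is included independently with probability $p_j^2/(p_j^2+x^2)$.

The pair $(k,x)$ in step 1 has density $(2/\pi)\,p_k^2/(p_k^2+x^2)$ on $x>0$. Summing over $k\in J$, the pair $(x,J)$ has density $(2/\pi)|J|P_x(J)$. The rejection in step 3 cancels the factor $|J|$. By the Cauchy–Binet formula, each non-empty $S$ therefore has probability

$$\frac2\pi\int_0^\infty\sum_{|J|=|S|}P_x(J)\det(U_{SJ})^2\,dx=\frac2\pi\int_0^\infty\frac{\det(L_{SS})\,x^{2(N-|S|)}}{\det(L+x^2I)}\,dx.$$

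The integrand is the determinantal design for $(L,x^2I)$. Since $L_\emptyset^-=0$, formula (3) gives

$$\mathrm E[L_{S_t}^-]=\frac2\pi\int_0^\infty(\Pi^2+x^2I)^{-1}dx=\Pi^{-1}.$$

Hence $\mathrm E[\tilde y_t]=y$. By (2), $\mathrm P(i\in S_t)=(\Pi^{-1}L)_{ii}=\Pi_{ii}$, and

$$\mathrm E\|\tilde y_t\|^2=y^T\,\mathrm E[L_{S_t}^-LL_{S_t}^-]\,y=y^T\Pi^{-1}y.$$

Averaging $n$ independent copies gives (4). ∎

### A.2 Proof of Proposition 2 and Corollary 1

Fix a set $T$. If a run queries exactly $T$, changing the labels outside $T$ does not change the run. Hence $1\{S=T\}$ and $1\{S=T\}\hat y$ are functions of the seed and $Y_T$. The Gaussian vector $(C^{-1}-C_T^-)Y$ is uncorrelated with $Y_T$, so it is independent of these functions. Its covariance is $C^{-1}-C_T^-$.

Put $Z=C_S^-Y$. Splitting over the events $\{S=T\}$, we obtain

$$C^{-1}=\mathrm E[C^{-1}YY^TC^{-1}]=\mathrm E[ZZ^T]+C^{-1}-M,\qquad \mathrm E[\hat yZ^T]=\mathrm E[\hat yY^T]C^{-1}.$$

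Unbiasedness gives $\mathrm E[\hat yY^T]=C$ and $\mathrm E[\hat y\hat y^T]=C+V$. Thus $\mathrm E[ZZ^T]=M$ and $\mathrm E[\hat yZ^T]=I$. If $Mv=0$, then $Z^Tv=0$ almost surely, so $v=\mathrm E[\hat yZ^T]v=0$. Hence $M$ is invertible, and

$$0\preceq\mathrm E\big[(\hat y-M^{-1}Z)(\hat y-M^{-1}Z)^T\big]=C+V-M^{-1}.$$

Therefore $M\succeq(C+V)^{-1}$. Since $n=\operatorname{tr}(MC)$ by (2), this proves (5). The stated plain strategy is unbiased, and (2) gives $\mathrm E[\hat y\hat y^T]=M^{-1}$, so it attains equality.

Each $C^{-1}-C_T^-$ is a covariance matrix, so $M\preceq C^{-1}$ and $q_k\le1$. Finally, $u_k^TM^{-1}u_k\ge1/(u_k^TMu_k)$ gives (6). ∎

For Corollary 1a, apply (6) to $G^{1/2}Y$, whose covariance is $\Gamma^2$, and use $\sum_kc_k/q_k\ge(\sum_k\sqrt{c_k})^2/n$. The value for Algorithm 1 is the expectation of (4).

For Corollary 1b, semidefinite programming duality, with both problems strictly feasible, gives

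$$\max\{\operatorname{tr}(GV):G\succeq0,\ G_{ii}=h_i\}=\min\Big\{\sum_ih_i\lambda_i:\Lambda\succeq V\Big\}.$$

If $\Lambda\succeq V$, then $\operatorname{tr}[C(C+\Lambda)^{-1}]\le n$ by (5). This proves the lower bound. By (3), the determinantal design has $M=(C+\Lambda)^{-1}$. The stated estimator then has $V=\Lambda$ and $\mathrm E|S|=\operatorname{tr}[C(C+\Lambda)^{-1}]$. ∎

### A.3 Mixtures of determinantal designs

Let $\nu$ be a probability measure on $[0,\infty]$ that is not concentrated at $\infty$, and put

$$m_\nu(c)=\int\frac{\nu(d\lambda)}{c+\lambda},\qquad\phi_\nu(c)=\frac1{m_\nu(c)}-c\ge0.$$

Draw $\lambda$ from $\nu$, and then $S$ from the determinantal design for $(C,\lambda I)$, with $S=\emptyset$ if $\lambda=\infty$. By (3), $M=m_\nu(C)$. The estimator $M^{-1}C_S^-y$ is unbiased, with

$$V=\phi_\nu(C),\qquad\mathrm E|S|=\operatorname{tr}[C\,m_\nu(C)].\tag{8}$$

**Lemma 1**
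*Let $\kappa=(1+\sqrt2)/2<1.21$. For every $C\succ0$ with eigenvalues $c_k$, some plain unbiased strategy satisfies*

$$\mathrm E|S|+\operatorname{tr}V\le\sum_k\min_{s\ge0}\Big(\frac\kappa{1+s}+c_ks\Big)\le3\operatorname{tr}\psi(C).$$

*Proof.* For an eigenvalue $c$, the minimum equals $2\sqrt{\kappa c}-c$ if $c\le\kappa$, and $\kappa$ otherwise. This gives the second inequality.

Let $a=\sqrt2-1$, and let $\nu$ be the law of $a\sin^2\vartheta$ with $\vartheta$ uniform on $(0,\pi/2)$. Then $m_\nu(c)=[c(c+a)]^{-1/2}$. By (8), an eigenvalue $c$ contributes

$$f(c)=\sqrt{\frac c{c+a}}+\sqrt{c(c+a)}-c.$$

We always have $f(c)\le1+a/2=\kappa$. If $c\le\kappa$, then $a\le c+a\le1/a$, so

$$\frac{(f(c)+c)^2}c=(c+a)+\frac1{c+a}+2\le a+\frac1a+2=4\kappa .$$

Hence $f(c)\le2\sqrt{\kappa c}-c$. ∎

The next lemma shows that, for generic eigenvectors, every design resembles one of these mixtures.

**Lemma 2**
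*Fix $c_1,\dots,c_k>0$ and $\delta>0$. For all large $r$, there are mutually orthogonal projections $H_1,\dots,H_k$ of rank $r$ in $\mathbb R^{kr}$ with the following property. With $C=\sum_jc_jH_j$, every set $S$ admits a $\lambda\in[0,\infty]$ such that*

$$\Big|\frac{c_j}r\operatorname{tr}(H_jC_S^-)-\frac{c_j}{c_j+\lambda}\Big|\le\delta,\qquad j=1,\dots,k.$$

*Proof.* Let $N=kr$, and rotate a fixed orthogonal decomposition by a Haar-distributed $U\in SO(N)$. Write $X_{j,S}=c_j\operatorname{tr}(H_jC_S^-)/r\in[0,1]$. Constants in this proof may depend on $c_1,\dots,c_k$.

As functions of $U$, the matrices $H_j$ and $C_S^-$ are $O(1)$-Lipschitz in Frobenius norm, and their Frobenius norms are $O(\sqrt N)$. Thus $X_{j,S}$ is $O(N^{-1/2})$-Lipschitz. An $\ell$-Lipschitz function on $SO(N)$ deviates from its mean by more than $t$ with probability at most $2\exp[-(N-2)t^2/(24\ell^2)]$ (Meckes, 2019, Theorem 5.17). Consequently, for some $\gamma>0$,

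$$\mathrm P(|X_{j,S}-\mathrm EX_{j,S}|>t)\le2e^{-\gamma N^2t^2}.$$

A union bound over the $k2^N$ pairs $(j,S)$ gives a rotation for which all these deviations are $o(1)$.

Now reweight Haar measure by $\det(C_{SS})/\mathrm E\det(C_{SS})$. This density is at most $e^{O(N)}$. By the same tail bound, the reweighting changes the mean of $X_{j,S}$ by $o(1)$, uniformly in $S$. It therefore suffices to examine the reweighted mean.

Let $s=|S|$. The cases $s=0$ and $s=N$ correspond to $\lambda=\infty$ and $\lambda=0$, so assume $0<s<N$. Let $e_s$ be the elementary symmetric polynomial of degree $s$ in the $N$ eigenvalues of $C$. Let $e_s^{(j)}$ be the same polynomial with one copy of $c_j$ removed, so that $e_s=e_s^{(j)}+c_je_{s-1}^{(j)}$.

Cauchy–Binet and symmetry give $\mathrm E\det(C_{SS})=e_s/\binom Ns$. Since $X_{j,S}=(c_j/r)\,\partial\log\det(C_{SS})/\partial c_j$, its reweighted mean is

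$$\rho_j(s)=\frac{c_j}r\frac{\partial\log e_s}{\partial c_j}=\frac{c_j}{c_j+\lambda_j(s)},\qquad\lambda_j(s)=\frac{e_s^{(j)}}{e_{s-1}^{(j)}}.$$

By Newton's inequalities, $\lambda_j(s)$ is non-increasing in $s$. For every $j$, the number $\lambda=e_{s+1}/e_s$ is a weighted average of $\lambda_j(s+1)$ and $\lambda_j(s)$. Thus

$$\rho_j(s)\le\frac{c_j}{c_j+\lambda}\le\rho_j(s+1).$$

Homogeneity of $e_s$ gives $\sum_j\rho_j(s)=s/r$, so each of these intervals has length at most $1/r$. ∎

### A.4 Proof of Proposition 5

We use the following facts from Löwner's theory (Bhatia, 1997, Chapter V; Schilling et al., 2012, Chapters 6, 7 and 12).

- A function on $(0,\infty)$ is operator monotone if and only if it continues analytically to the upper half-plane with non-negative imaginary part.
- If $g>0$ is operator monotone, then so is $c/g(c)$. Moreover, $g(c)=\beta c+\int_{[0,\infty)}c(c+\lambda)^{-1}\nu(d\lambda)$ for some $\beta\ge0$ and a positive measure $\nu$.

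Every $\phi_\nu$ is operator monotone. Indeed, for $\operatorname{Im}z>0$, Cauchy–Schwarz gives

$$\operatorname{Im}\phi_\nu(z)=\operatorname{Im}z\,\Big(\frac{\int|z+\lambda|^{-2}\nu(d\lambda)}{|m_\nu(z)|^2}-1\Big)\ge0.$$

Assume (a). If $\phi\equiv0$, label the whole pool. Otherwise $\phi>0$, since it is analytic and non-decreasing. Then $g(c)=c/\phi(c)$ is operator monotone, and so is $g/(1+g)=c/(c+\phi(c))$. The latter function is bounded by one, so its representation has $\beta=0$ and total mass at most one. Placing the remaining mass at $\infty$ gives $\phi=\phi_\nu$, and (8) proves (b).

Assume (b). Since $M\succeq(C+V)^{-1}$ and the two matrices have the same trace against $C$, we have $M=(C+\phi(C))^{-1}$. Take $C$ from Lemma 2 and average its conclusion over $S$. For any $c_1,\dots,c_k$ and $\delta$, this gives a probability measure $\nu$ with

$$\Big|\frac{c_j}{c_j+\phi(c_j)}-c_jm_\nu(c_j)\Big|\le\delta,\qquad j=1,\dots,k.$$

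These conditions are weakly closed, and the probability measures on $[0,\infty]$ form a compact set. Hence one $\nu$ satisfies them for all $c$ and $\delta$. Thus $\phi=\phi_\nu$, which is operator monotone. ∎

### A.5 Proof of Proposition 3

Put $\Theta=\varepsilon K^{-1}$, so that $d:=d_\varepsilon=\operatorname{tr}[(I+\Theta)^{-1}]$.

*Lower bound.* Suppose that a strategy satisfies (7) with $\sup_y\mathrm E|S|\le n$. Take $C=(I+\Theta)^{-2}$. Then $\operatorname{tr}V\le\operatorname{tr}(C\Theta)$, and Corollary 1a gives

$$d^2/n\le\operatorname{tr}(C+V)\le\operatorname{tr}[C(I+\Theta)]=d.$$

Hence $n\ge d$. For diagonal $K$, equality is attained by independent sampling with probabilities $K_{ii}/(K_{ii}+\varepsilon)$ and inverse probability weights.

*Upper bound.* A plain unbiased strategy with finite variance has mean squared error $y^TQy$ for some $Q\succeq0$, and an expected sample size $n$. The attainable pairs $(Q,n)$ form a convex set, because strategies can be mixed.

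Suppose that this set misses the open convex set $\{Q\prec\Theta,\ n<1.21d\}$. By separation, there are $C\succeq0$ and $t\ge0$, not both zero, such that every attainable pair satisfies

$$\operatorname{tr}(CQ)+tn\ge\operatorname{tr}(C\Theta)+1.21\,td.\tag{9}$$

Labelling the whole pool gives $Q=0$. As $\Theta\succ0$, this excludes $t=0$, so we may take $t=1$.

Apply Lemma 1 to $C+\delta I$ with $\delta>0$. For each vector $u_k$ in an orthonormal eigenbasis of $C$, choose $s_k=u_k^T\Theta u_k$. Jensen's inequality gives $\sum_k(1+s_k)^{-1}\le d$. We obtain a strategy with

$$\operatorname{tr}(CQ)+n\le\kappa d+\operatorname{tr}(C\Theta)+\delta\operatorname{tr}\Theta.$$

This contradicts (9) for small $\delta$.

*The constant $9/8$.* Fix $b>1$ and apply Lemma 2 with $c_1=b$ and $c_2=1$. Take $\Theta=b^{-2}H_1+2H_2$, so that $d\le4r/3$. For any strategy satisfying (7), put $x_j=c_j\operatorname{tr}(H_jM)/r$. Its expected sample size under $\mathcal N(0,C)$ is $r(x_1+x_2)$. By (6) and convexity,

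$$\sum_{j=1}^2c_j(1/x_j-1)\le\operatorname{tr}(V)/r\le2+1/b.$$

In particular, the $x_j$ are bounded away from zero. Let $\delta\to0$ in Lemma 2. By compactness, along a subsequence, $x_j\to c_j/(c_j+\phi_\nu(c_j))$ for some $\nu$, and $\phi_\nu(1)+\phi_\nu(b)\le2+1/b$.

Since $\phi_\nu$ is non-negative and non-decreasing, $\phi_\nu(1)\le1+1/(2b)$ and $\phi_\nu(b)\le3$. Every limit of $x_1+x_2$ is therefore at least

$$\frac b{b+3}+\frac1{2+1/(2b)}.$$

This tends to $3/2$ as $b\to\infty$, and $(3/2)/(4/3)=9/8$. ∎

### A.6 Proof of Proposition 4

We need a random thinning of the pool with a sure bound on an operator norm. It follows from the solution of the Kadison–Singer problem (Marcus et al., 2015) by repeated halving, a device used by Nitzan et al. (2016).

**Lemma 3**
*Let $0\preceq G\preceq I$, and let $\tau_i=2^{-m_i}\ge G_{ii}$ for integers $m_i\ge0$. There is a random set $T$ with $\mathrm P(i\in T)=\tau_i$ such that $W=\operatorname{diag}(1\{i\in T\}/\sqrt{\tau_i})$ always satisfies $WGW\preceq36I$.*

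*Proof.* Kyng et al. (2020) proved that any vectors $v_i$ admit signs with

$$\Big\|\sum_i\pm v_iv_i^T\Big\|\le4\Big\|\sum_i\|v_i\|^2v_iv_i^T\Big\|^{1/2}.$$

Let $a_i$ be the columns of $G^{1/2}$. Start with weights $w_i=1$, and write $\beta=\|\sum_iw_ia_ia_i^T\|$, which is initially at most one. For $l=\max_im_i,\dots,1$, apply the cited theorem to the vectors $\sqrt{w_i}\,a_i$ with $m_i\ge l$. Choose one sign class by a fair coin, double its weights, and set the weights of the other class to zero.

At the start of round $l$, the participating weights are at most $2^{m_i-l}$, so the participating vectors have squared norm at most $2^{-l}$. Thus $\beta$ increases by at most $4\sqrt{2^{-l}\beta}$, and $\sqrt\beta$ increases by at most $2^{1-l/2}$. At the end,

$$\sqrt\beta\le1+2\sum_{l\ge1}2^{-l/2}<6.$$

Instance $i$ survives with probability $\tau_i$, and then has weight $1/\tau_i$. Let $T$ be the set of survivors, so that $\beta=\|WGW\|$. ∎

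By rescaling the labels, we may assume $\mu=1$. Put $\Psi=\Psi_1+\Psi_2$. All constants below are universal.

*Lower bound.* For $0<q\le1$ and $x\ge0$, we have $q+x(1/q-1)\ge\psi(x)$. Since $G$ and $C$ commute, (6) gives $\mathrm E|S|+\operatorname{tr}(GV)\ge\Psi_2$.

Next, write $Y$ as a signal with covariance $K$ plus independent noise, and condition on the signal. Subtracting the signal from $\hat y$ gives an unbiased strategy for the noise. By (5), its error covariance is at least $\sigma^2\operatorname{diag}(1/q_i-1)$, where $q_i$ are the conditional inclusion probabilities. The same scalar inequality, averaged over the signal, gives the lower bound $\Psi_1$.

*Upper bound.* We use two standard facts (Bhatia, 1997). Since $\psi$ is concave and non-negative, the map $X\mapsto\operatorname{tr}\psi(X)$ on positive semidefinite matrices is concave, and it is subadditive by Rotfel'd's inequality.

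Let $H$, of rank $r$, be the projection on the eigenvectors of $K$ with eigenvalues above $\max(1,\sigma^2)$. Let $K_0$ be the part of $K$ with eigenvalues in $(\sigma^2,1]$. On both of these subspaces, the eigenvalues of $G$ are at least $1/4$. Hence

$$H_{ii}\le4h_i,\qquad r+\operatorname{tr}K_0\le r+\operatorname{tr}(K_0^{1/2})\le2\Psi_2,\qquad C_0:=(I-H)C\preceq K_0+2\sigma^2I.$$

*Step 1: estimate the leading components.* Use the determinantal design for $(C,\Lambda)$, with $\Lambda\succ0$ to be chosen. It gives an unbiased estimate $\tilde y$ with error covariance $\Lambda$. Put $v_i=(C_0)_{ii}$. Since $C-C_0\succeq0$ has rank $r$, and $[(C_0+\Lambda)^{-1}]_{ii}\ge1/(v_i+\lambda_i)$, the expected sample size is at most

$$r+\operatorname{tr}[C_0(C_0+\Lambda)^{-1}]\le r+\sum_i\frac{v_i}{v_i+\lambda_i}.$$

We have $\inf_{\lambda>0}[v_i/(v_i+\lambda)+H_{ii}\lambda]\le2\psi(H_{ii}v_i)$. By subadditivity and Cauchy–Schwarz,

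$$\sum_i\psi(H_{ii}v_i)\le\sqrt8\,\Psi_1+\sqrt{r\operatorname{tr}K_0}=O(\Psi).$$

We may therefore choose $\Lambda$ so that the expected sample size and $\operatorname{tr}(H\Lambda)$ are both $O(\Psi)$.

Let $z=Y-H\tilde y$. Querying instance $i$ now reveals $z_i$. Since $\tilde y$ is unbiased,

$$\mathrm E[zz^T]=C_0+H\Lambda H\preceq F+2\sigma^2I,\qquad F:=K_0+H\Lambda H.$$

Here $\operatorname{tr}F=O(\Psi)$ and $\operatorname{tr}\psi(F)\le\operatorname{tr}(K_0^{1/2})+r=O(\Psi)$.

*Step 2: thin the pool, without querying labels.* Round $\min\{1,\max(h_i,\sigma\sqrt{h_i})\}$ up to an integer power of two, and call the result $\tau_i$. Draw $T$ and $W$ from Lemma 3, independently of Step 1. Then $\mathrm E[W^2]=I$. The matrix

$$\Omega=\mathrm E[(W^2-I)G(W^2-I)]=\mathrm E[W^2GW^2]-G$$

satisfies $0\preceq\Omega\preceq36I$ and has diagonal $h_i(1/\tau_i-1)$. The anticipated error from replacing $z$ by $W^2z$ is therefore

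$$\operatorname{tr}(\Omega\,\mathrm E[zz^T])\le36\operatorname{tr}F+2\sigma^2\sum_ih_i(1/\tau_i-1)\le36\operatorname{tr}F+2\Psi_1 .$$

*Step 3: estimate the residual on the thinned pool.* Given $T$, apply Lemma 1 on the pool $T$ with the covariance $W(F+2\sigma^2I)W$ restricted to $T$. This gives an unbiased estimate $\hat u$ of $Wz$, taken to be zero outside $T$. The strategy is plain, so its error bound also holds for the smaller second moment of $Wz$. Its expected sample size plus its anticipated squared error, averaged over $T$, is at most three times

$$\mathrm E\operatorname{tr}\psi(WFW)+\sum_i\tau_i\,\psi(2\sigma^2/\tau_i).$$

The matrices $WFW$ and $F^{1/2}W^2F^{1/2}$ have the same eigenvalues. By concavity, the first term is thus at most $\operatorname{tr}\psi(F)$. The $i$th summand of the second term is $\min(\tau_i,\sigma\sqrt{2\tau_i})$. Since $\tau_i\le1$ and $\tau_i\le2\max(h_i,\sigma\sqrt{h_i})$, this is at most $2\psi(\sigma^2h_i)$. Both terms are therefore $O(\Psi)$.

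Return $\hat y=H\tilde y+W\hat u$. This strategy is plain and unbiased, and

$$\hat y-Y=(W^2-I)z+W(\hat u-Wz).$$

The two terms are uncorrelated. The first has anticipated error $O(\Psi)$ by Step 2. The second has anticipated error $O(\Psi)$ by Step 3, because $WGW\preceq36I$. The expected number of labels is also $O(\Psi)$. ∎
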